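\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vcdim}{VC-dim}
\DeclareMathOperator{\Var}{Var}

\title{Second-Order Asymptotics for the VC-dimension\\ of Unions of Half-Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Csik\'os, Kupavskii and Mustafa showed that $k$-fold unions of half-spaces in $\Re^d$, $d\ge4$, have VC-dimension $\Theta(dk\log k)$. We determine the first two terms of its asymptotic expansion. Uniformly for $d\ge(\log_2k)^4$, the VC-dimension equals
$$\tfrac12\,dk\log_2k+dk\log_2\log_2k+O(dk\log\log\log k).$$
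A two-term formula for the set system of hyperplanes crossed by simplices follows. We also show that in $\Re^3$ the VC-dimension is exactly $4k$ for every even $k$, so that the 1995 upper bound of Dobkin and Gunopulos is attained.
\end{abstract}

\section{Introduction}

A \emph{set system} $(X,\R)$ consists of a set $X$ and a family $\R$ of its subsets. Its \emph{$k$-fold union} is
$$\R^{k\cup}=\{R_1\cup\dots\cup R_k\colon R_1,\dots,R_k\in\R\},$$
and replacing unions by intersections gives the \emph{$k$-fold intersection} $\R^{k\cap}$. Throughout, $\log$ has base $2$, $\ln$ has base $e$, and $[n]=\{1,\dots,n\}$.

\paragraph*{Learning theory.}
A finite set $P\subseteq X$ is \emph{shattered} by $\R$ if each of its subsets has the form $P\cap R$ with $R\in\R$. The maximum size of a shattered set is the \emph{VC-dimension} $\vcdim(\R)$~\cite{VC71}. It governs the number of examples needed to learn a member of $\R$. Blumer, Ehrenfeucht, Haussler and Warmuth bounded its growth under unions and intersections.

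\begin{thmx}[\cite{Bl89}]\label{thm:A}
For $k\ge2$, both $\R^{k\cup}$ and $\R^{k\cap}$ have VC-dimension $O(\vcdim(\R)\cdot k\log k)$.
\end{thmx}

For abstract set systems this order is best possible~\cite{EA07,E09}. Write $V(d,k)$ for the VC-dimension of the $k$-fold union of half-spaces in $\Re^d$. By complementation it is also that of the $k$-fold intersection. Csik\'os, Kupavskii and Mustafa found its order of magnitude, using the $\epsilon$-net constructions of~\cite{PT13,KMP16}.

\begin{thmx}[\cite{CKM}]\label{thm:B}
For $d\ge4$ we have $V(d,k)=\Omega(dk\log k)$.
\end{thmx}

Their construction shatters about $\frac18dk\log k$ points when $d$ and $k$ are large and $k$ is a power of two. An explicit version is given by Kalmanovich and Kontorovich~\cite[Lemma 3.3]{KK26}. The counting argument behind Theorem~\ref{thm:A} gives the upper bound $(1+o(1))dk\log k$ as $k\to\infty$.

In low dimensions the growth is linear. One has $V(2,k)=2k+1$~\cite{Bl89}, and Dobkin and Gunopulos proved the following; a proof also appears in~\cite[Theorem 5.2]{AS}.

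\begin{thmx}[\cite{DG95}]\label{thm:C}
For every $k\ge1$ we have $V(3,k)\le4k$.
\end{thmx}

The lower bounds on $V(3,k)$ known to us have the form $3k+O(1)$; see~\cite{TP07}.

\paragraph*{Computational geometry.}
For a finite set $\cH$ of hyperplanes in $\Re^d$, let $\Delta(\cH)$ consist of the sets $\{H\in\cH\colon H\cap\Delta\ne\emptyset\}$, where $\Delta$ ranges over the open $d$-simplices. Random sampling in this set system produces cuttings~\cite{CF90}. Let $S(d)$ be the maximum of $\vcdim(\Delta(\cH))$ over all $\cH$. Ezra, Har-Peled, Kaplan and Sharir~\cite{EHKS} proved that $d(d+1)\le S(d)\le5d^2\log d$ for $d\ge9$, and $S(d)=\Theta(d^2\log d)$ was established in~\cite{CKM}.

\section{Our Results}

\noindent\textbf{1.} We replace the order of magnitude in Theorem~\ref{thm:B} by a two-term asymptotic formula, valid once the dimension is polylogarithmic in $k$.

\begin{theorem}[Section~\ref{sec:main}]\label{thm:main}
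There is an absolute constant $C$ such that the following hold for all $k\ge16$.
\begin{enumerate}[(a)]
\item For every $d\ge2$,
$$V(d,k)\le\big(\lfloor d/2\rfloor-1\big)k\log k+dk\log\log k+Cdk.$$
\item For every $d\ge(\log k)^4$,
$$V(d,k)\ge\tfrac12\,dk\log k+dk\log\log k-Cdk\log\log\log k.$$
\end{enumerate}
In particular, uniformly for $d\ge(\log k)^4$,
$$V(d,k)=\frac{dk}{2}\Big(\log k+2\log\log k+O(\log\log\log k)\Big).$$
\end{theorem}

\begin{quote}
\textbf{Remark 1.} The construction does not use boxes or $\epsilon$-nets. Almost all coordinates are grouped into planes, each carrying a polygon. In each plane a half-space chooses one of roughly $k$ edges, which accounts for the term $\log k$. It then chooses how deeply to cut at the two ends of that edge. Each depth has roughly $\log k$ useful values, which accounts for the term $2\log\log k$.

\textbf{Remark 2.} We do not determine the third-order term, and part (b) makes no assertion for fixed $d$ and $k\to\infty$.
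\end{quote}

\noindent\textbf{2.} Simplices correspond to $k=d$, well inside the range of Theorem~\ref{thm:main}. So the second theorem of~\cite{CKM} is sharpened with no restriction on the parameters.

\begin{theorem}[Section~\ref{sec:simplices}]\label{thm:simplices}
As $d\to\infty$,
$$S(d)=\tfrac12\,d^2\log d+d^2\log\log d+O(d^2\log\log\log d).$$
\end{theorem}

\noindent\textbf{3.} In dimension three, which Theorem~\ref{thm:B} does not cover, we show that Theorem~\ref{thm:C} is tight.

\begin{theorem}[Section~\ref{sec:three}]\label{thm:three}
For even $k$ we have $V(3,k)=4k$, and for odd $k$ we have $4k-1\le V(3,k)\le4k$. The same holds for the $k$-fold union of discs in the plane.
\end{theorem}

\begin{quote}
\textbf{Remark 3.} Alon and Smorodinsky~\cite[Section 5.1]{AS} show that their Radon number $f(d,k,1)$ for unions of convex sets equals $V(d,k)+1$. Theorems~\ref{thm:main} and~\ref{thm:three} therefore apply to it. In particular, their bound $f(3,k,1)\le4k+1$ is an equality for even $k$.
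\end{quote}

\noindent\textbf{Organization.} Theorems~\ref{thm:main}, \ref{thm:simplices} and~\ref{thm:three} are proved in Sections~\ref{sec:main}, \ref{sec:simplices} and~\ref{sec:three}, respectively.

\section{Proof of Theorem~\ref{thm:main}.}\label{sec:main}

\subsection*{The upper bound}

A \emph{trace} of a list of points $p_1,\dots,p_n\in\Re^d$ is a set $\{i\colon p_i\in H\}$, where $H$ is a half-space. We first count small traces. This is the sampling argument of Clarkson and Shor~\cite{CS89}, included because we need its dependence on $d$.

\begin{lemma}\label{lem:shallow}
Let $d\ge2$, $m=\lfloor d/2\rfloor$, $n>d$ and $s\ge d$. A list of $n$ points in $\Re^d$ has at most $C_0^d(n/d)^m(s/d)^{d-m}$ traces of size at most $s$, where $C_0\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
A small perturbation destroys no trace, so assume general position. Given a trace $A$, the affine functions that are nonnegative on the points of $A$ and nonpositive on the others form a nonzero pointed polyhedral cone in $\Re^{d+1}$. A function on an extreme ray vanishes at exactly $d$ of the points. Thus $A$ consists of the points strictly on the positive side of an oriented hyperplane spanned by $d$ points, together with some of these $d$ points. The number we want is therefore at most $2^dF$, where $F$ counts the spanned oriented hyperplanes with at most $s$ points on the positive side.

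By the Upper Bound Theorem~\cite{McM70}, $N$ points in general position span at most $2\binom Nm$ oriented hyperplanes with empty positive side. Keep each point independently with probability $p=d/(2s)\le1/2$. Taking expectations gives
$$F\,p^d(1-p)^s\le2\binom nmp^m.$$
The lemma follows from $(1-p)^s\ge4^{-ps}=2^{-d}$ and $\binom nm\le(3en/d)^m$.
\end{proof}

Part (a) is the case of a single list in the next lemma. Several lists will be needed in Section~\ref{sec:simplices}.

\begin{lemma}\label{lem:upper}
Let $n>d\ge2$, $k\ge16$ and $Q=(en/d)^{d+1}$. Suppose we are given at most $Q$ lists of $n$ points in $\Re^d$, and that every subset of $[n]$ is a union of $k$ traces of one of the lists. Then
$$n\le(\lfloor d/2\rfloor-1)k\log k+dk\log\log k+O(dk).$$
\end{lemma}

\begin{proof}
We may assume $n\ge dk$. By the Sauer--Shelah lemma each list has at most $Q$ traces. Hence $2^n\le Q^{k+1}$, which gives $n/d=O(k\log k)$ and $\log Q=O(d\log k)$.

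Put $s=2\log Q+1$. At most $Q^22^{n-s}=2^{n-1}$ subsets of $[n]$ contain a trace of size greater than $s$ of some list. Each of the other subsets is a union of at most $k$ traces of size at most $s$ of a single list. Let $N\ge k$ be the bound of Lemma~\ref{lem:shallow}. Then
$$2^{n-1}\le Q\,(eN/k)^k\qquad\text{and}\qquad\log N\le\lfloor d/2\rfloor\log k+d\log\log k+O(d).$$
Taking logarithms in the first inequality finishes the proof.
\end{proof}

\subsection*{The lower bound}

By increasing $C$, we may assume that $k$ is sufficiently large. Every $o(1)$ below refers to $k\to\infty$ and is uniform in all other data. Put
$$\ell=\log k,\qquad b=\big\lceil\tfrac12\log\ell\big\rceil,\qquad\text{so that}\qquad\sqrt\ell\le2^b\le2\sqrt\ell.$$
For an integer $r$ with $k/\ell^2\le r\le k$, put
\begin{equation}\label{eq:h}
h=h(r)=\left\lfloor\frac b2\log\frac{r\ell^2}{b^{15}}\right\rfloor=\Big(\frac12+o(1)\Big)b\ell.
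\end{equation}

A \emph{random vector} on a finite set is a function $w$ on that set whose values are independent exponential variables of mean $1$. A \emph{block} is a finite set $W$ split into two halves $W^1,W^2$ of equal size. Vectors $(w_c)_{c\in S}$ \emph{represent} a set $Y\subseteq W$ if there are thresholds $\theta_c^1,\theta_c^2$ such that
$$Y\cap W^i=\{x\in W^i\colon w_c(x)<\theta_c^i\text{ for some }c\in S\},\qquad i=1,2.$$

Each vector will become a half-space. The blocks are fixed in advance, but the vectors are drawn after the subset to be cut out is known. For this reason no union bound over subsets is needed. We treat in turn half a block, one block and many blocks, and then pass to the geometry.

\begin{lemma}\label{lem:half}
Let $r,h$ be as in \eqref{eq:h}, let $Y$ be a subset of an $h$-element set $U$, and let $w_1,\dots,w_b$ be independent random vectors on $U$. For $\theta\in\Re^b$, let $A(\theta)$ be the event
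$$\{x\in U\colon w_v(x)<\theta_v\text{ for some }v\in[b]\}=Y.$$
There are a number $p\ge2^{-h}$ and a finite set $\Theta\subset\Re^b$ with $|\Theta|\ge(\ell/b^7)^{b-1}$ such that every $\theta\in\Theta$ satisfies the following.
\begin{enumerate}[(i)]
\item $\Pr[A(\theta)]=p$. Given the values of all the vectors at any fixed $q$ elements of $U$, the probability of $A(\theta)$ is at most $4^qp$.
\item $\sum_{\theta'\in\Theta}\Pr[A(\theta')\mid A(\theta)]\le9^b$.
\item Conditioned on $A(\theta)$, with probability $1-o(1)$ the vectors satisfy
\begin{equation}\label{eq:typical}
\Pr\big[A(\theta)\,\big|\,(w_v)_{v\in J}\big]\le p\,(r/\ell)^{|J|/2}
\end{equation}
for all nonempty proper subsets $J$ of $[b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma=1$ if $|Y|\ge h/b^2$, and $\sigma=1/2$ otherwise. Let $\Theta$ consist of the vectors with coordinates
$$\theta_v=\sigma\Big(\frac{\ln2}b+\frac{a_v}h\Big),$$
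where $a_1,\dots,a_{b-1}$ are integers in $[0,h/(2b^7)]$ and $a_b=-(a_1+\dots+a_{b-1})$. As $h\ge2\ell$, the set $\Theta$ has the required size. The coordinates of each $\theta\in\Theta$ are positive and sum to $\lambda=\sigma\ln2$. Moreover,
\begin{equation}\label{eq:tau}
\Big|\sum_{v\in J}\theta_v-\frac{|J|\lambda}b\Big|\le b^{-6}\qquad\text{for all }J\subseteq[b].
\end{equation}
Say that $v$ \emph{selects} $x$ if $w_v(x)<\theta_v$.

\medskip\noindent(i) The elements of $U$ are selected independently, each with probability $\pi=1-e^{-\lambda}\in[1/4,1/2]$. So $A(\theta)$ has probability $p=\pi^{|Y|}(1-\pi)^{h-|Y|}$. This equals $2^{-h}$ if $\sigma=1$, and is at least $4^{-h/b^2}2^{-h/2}\ge2^{-h}$ if $\sigma=1/2$. The conditional bound holds because each of the $h$ factors of $p$ is at least $1/4$.

\medskip\noindent(ii) Put $\delta=\frac12\|\theta-\theta'\|_1$. Since $\theta$ and $\theta'$ have the same sum, $\sum_v\max(\theta_v,\theta'_v)=\lambda+\delta$. An element unselected under $\theta$ therefore stays unselected under $\theta'$ with probability $e^{-\delta}$. An element selected under $\theta$ stays selected with probability
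$$1-\frac{1-\pi}\pi\,(1-e^{-\delta})\le e^{-\delta}.$$
Hence $\Pr[A(\theta')\mid A(\theta)]\le e^{-h\delta}\le\prod_ve^{-|a_v-a'_v|/4}$. Now use $\sum_{a\in\mathbb Z}e^{-|a|/4}<9$.

\medskip\noindent(iii) Fix $J$ and put $\tau=\sum_{v\in J}\theta_v$. On the event $A(\theta)$, the left side of \eqref{eq:typical} equals $p\exp(\sum_x\xi_x)$, where
$$\xi_x=\begin{cases}\tau&\text{if }x\notin Y,\\ \ln(1/\pi)&\text{if $x\in Y$ and some $v\in J$ selects }x,\\ \ln\big((1-e^{\tau-\lambda})/\pi\big)&\text{if $x\in Y$ and no $v\in J$ selects }x.\end{cases}$$
By \eqref{eq:h} we have $(h\ln2)/b\le\frac12\ln(r/\ell)+\frac32\ln\ell$ and $h/b^6\ge\frac32b\ln\ell$. So \eqref{eq:typical} follows from
\begin{equation}\label{eq:goal}
\sum_x\xi_x\le\frac{|J|\,h\ln2}b-\frac h{b^6}.
\end{equation}
If $\sigma=1/2$, then \eqref{eq:goal} always holds, because
$$\sum_x\xi_x\le h\tau+|Y|\ln4\le\frac{|J|\,h\ln2}{2b}+\frac h{b^6}+\frac{2h}{b^2}.$$

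Let $\sigma=1$ and put $t=2e^{-\tau}-1$. By \eqref{eq:tau}, both $\tau$ and $\ln2-\tau$ are at least $1/(2b)$, and hence so are $t$ and $1-t$. Condition on $A(\theta)$. The variables $\xi_x$ remain independent. For $x\in Y$, the variable $\xi_x$ equals $\ln2$ with probability $1-t$, and $\ln(2t/(1+t))$ with probability $t$. Using $\tau=\ln(2/(1+t))$, we get for such $x$
$$\tau-\E\xi_x=t\ln\frac1t-(1-t)\ln(1+t)\ge\frac{t(1-t)^2}2\ge\frac1{16b^3}.$$
Here we used $\ln(1/t)\ge(1-t)+(1-t)^2/2$ and $\ln(1+t)\le t$. Since $|Y|\ge h/b^2$, inequality \eqref{eq:tau} gives
$$\E\sum_x\xi_x\le h\tau-\frac h{16b^5}\le\frac{|J|\,h\ln2}b-\frac{2h}{b^6}.$$
Each $|\xi_x|$ is $O(\log b)$. By Chebyshev's inequality, \eqref{eq:goal} fails with probability $O(b^{12}\log^2b/h)$. Summed over the at most $2\sqrt\ell$ sets $J$, this is $o(1)$.
\end{proof}

The next step is a second moment argument restricted to typical outcomes, in the manner of the covering lemmas of information theory~\cite{EGM81}.

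\begin{lemma}\label{lem:block}
Let $r,h$ be as in \eqref{eq:h}, let $W$ be a block of size $2h$, and let $Y\subseteq W$. There is a randomized rule which reads independent random vectors $w_1,\dots,w_{br}$ on $W$ and either gives up or proposes a set of $b$ indices whose vectors represent $Y$, such that:
\begin{enumerate}[(i)]
\item it gives up with probability $o(1)$;
\item given the values of all the vectors at any fixed $q$ elements of $W$, each index is proposed with probability at most $2\cdot4^q/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:half}, applied to the two halves, gives $p_1,\Theta_1$ and $p_2,\Theta_2$. Put $p=p_1p_2$, and split the indices into $b$ groups of size $r$. A \emph{candidate} is a tuple $(c_1,\dots,c_b;\theta^1,\theta^2)$ with $c_v$ in the $v$-th group and $\theta^i\in\Theta_i$. It is \emph{valid} if, for $i=1,2$, the vectors $w_{c_1},\dots,w_{c_b}$ satisfy $A(\theta^i)$ on $W^i$. It is \emph{good} if in addition all the inequalities \eqref{eq:typical} hold on both halves. By \eqref{eq:h}, the expected number of valid candidates is
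$$\mu=r^b|\Theta_1||\Theta_2|\,p\ \ge\ r^b\cdot\frac1{\ell^2}\Big(\frac\ell{b^7}\Big)^{2b}\cdot\Big(\frac{b^{15}}{r\ell^2}\Big)^b=\frac{b^b}{\ell^2}\ \ge\ \Big(\frac b{16}\Big)^b.$$
Let $Z$ be the number of good candidates. Lemma~\ref{lem:half}(iii) gives $\E Z=(1-o(1))\mu$.

To bound the variance, classify ordered pairs of candidates by the set $J=\{v\colon c_v=c'_v\}$. Pairs with $J=\emptyset$ are independent. Pairs with $J=[b]$ contribute at most $81^b\mu$, by Lemma~\ref{lem:half}(ii).

For any other $J$, condition on the shared vectors. The two candidates become independent, and it is now determined whether the second one satisfies \eqref{eq:typical} for this $J$ on both halves. If it does, it is good with conditional probability at most $p(r/\ell)^{|J|}$. If it does not, it is not good. So both candidates are good with probability at most $p^2(r/\ell)^{|J|}$. At most a fraction $r^{-|J|}$ of all pairs have a given $J$. Altogether,
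$$\Var Z\le81^b\mu+\big((1+1/\ell)^b-1\big)\mu^2=o(\mu^2).$$

The rule gives up if $Z<\mu/2$. Otherwise it proposes the indices of a uniformly random good candidate. Chebyshev's inequality gives (i). For (ii), a fixed index occurs in $\mu/(rp)$ candidates. Each of them is valid with conditional probability at most $4^qp$, by Lemma~\ref{lem:half}(i). When valid, it is chosen with probability at most $2/\mu$.
\end{proof}

We now serve many blocks at once. They are chosen as nearly disjoint subsets of a small set of coordinates, as in the designs of Nisan and Wigderson~\cite{NW94}.

\begin{lemma}\label{lem:stage}
Let $K$ be an integer with $k/\ell\le K\le k$, and put $r=\lfloor K/(16b^2)\rfloor$, $h=h(r)$ and $B=\lfloor r/b^2\rfloor$. There are a set $I$ of size $12h^2$ and blocks $W_1,\dots,W_B\subseteq I$ of size $2h$ with the following property. For any sets $Y_\beta\subseteq W_\beta$, some randomized rule reads $K$ independent random vectors on $I$ and returns pairwise disjoint $b$-element sets of indices $S_1,\dots,S_B$ such that, for each $\beta$,
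$$\Pr\big[(w_c)_{c\in S_\beta}\text{ do not represent }Y_\beta\big]\le\ell^{-8}.$$
\end{lemma}

\begin{proof}
Let $I=[2h]\times[6h]$. The blocks will be graphs of functions $[2h]\to[6h]$, split into halves arbitrarily. Two independent uniformly random graphs satisfy
$$\E\,4^{|W\cap W'|}=\Big(1+\frac3{6h}\Big)^{2h}\le e.$$
So there is a list of $2B$ graphs for which the sum of $4^{|W\cap W'|}$ over ordered pairs of different entries is at most $4eB^2$. By Markov's inequality we can keep $B$ of them so that
\begin{equation}\label{eq:design}
\sum_{\gamma\ne\beta}4^{|W_\beta\cap W_\gamma|}\le4eB\le11B\qquad\text{for every }\beta.
\end{equation}

Fix $16b$ disjoint \emph{batches} of $br$ indices each. In every batch, apply the rule of Lemma~\ref{lem:block} to every block, with independent auxiliary randomness. A proposal is \emph{clean} if it is disjoint from all other proposals in its batch.

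Consider one batch and two blocks with $|W_\beta\cap W_\gamma|=q$. Given the values of the vectors on $W_\beta\cap W_\gamma$, the two proposals are independent. The proposal for $W_\gamma$ has at most $b$ indices, so by Lemma~\ref{lem:block}(ii) the two meet with probability at most $2b\cdot4^q/r$. By \eqref{eq:design}, the block $W_\beta$ has a clean proposal in this batch with probability at least
$$1-o(1)-\frac{22bB}r\ \ge\ 1-o(1)-\frac{22}b\ \ge\ \frac12.$$
The batches are independent. Hence $W_\beta$ has no clean proposal at all with probability at most $2^{-16b}\le\ell^{-8}$.

Let $S_\beta$ be the first clean proposal for $W_\beta$, if there is one. These sets are pairwise disjoint. Give the remaining blocks arbitrary disjoint sets of $b$ unused indices, which is possible as $bB\le K$.
\end{proof}

Lemma~\ref{lem:stage} uses only a small fraction of the vectors. We iterate it in the style of R\"odl's nibble~\cite{Ro85}, with new coordinates in each round.

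\begin{lemma}\label{lem:all}
There are a set $I$ with $|I|\le\ell^3$ and a list of blocks $W_\beta\subseteq I$ whose total size $n_0=\sum_\beta|W_\beta|$ satisfies
$$k\big(\ell+2\log\ell-O(\log b)\big)\le n_0\le2k\ell,$$
with the following property. For any sets $Y_\beta\subseteq W_\beta$, some randomized rule reads $K_0=k-\lfloor k/\ell\rfloor$ independent random vectors on $I$ and assigns pairwise disjoint sets of them to the blocks, so that each $Y_\beta$ is represented by its assigned vectors with probability at least $1-\ell^{-8}$.
\end{lemma}

\begin{proof}
For $j=0,1,\dots$, as long as $K_j\ge k/\ell$, apply Lemma~\ref{lem:stage} with $K=K_j$. This gives $B_j$ blocks of size $2h_j$ in a new set $I_j$, disjoint from the earlier ones. Put $K_{j+1}=K_j-bB_j$. Since $bB_j\ge K_j/(17b^3)$, there are $O(b^3\log\ell)=O(b^4)$ rounds. So $I=\bigcup_jI_j$ has size $O(b^6\ell^2)$, which is at most $\ell^3$.

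In round $j$, apply the rule of Lemma~\ref{lem:stage} to the restrictions to $I_j$ of the $K_j$ vectors not yet assigned. Which vectors these are depends only on earlier rounds, and those did not read any coordinate in $I_j$. The restrictions are therefore independent random vectors, and the probability bound follows.

It remains to estimate $n_0=\sum_j(K_j-K_{j+1})\cdot2h_j/b$. By \eqref{eq:h},
$$\log K_j+2\log\ell-O(\log b)\le2h_j/b\le2\ell.$$
The differences $K_j-K_{j+1}$ add up to a number between $k-2k/\ell$ and $k$. Also,
$$\sum_j(K_j-K_{j+1})\log K_j\ge\int_{k/\ell}^{k-k/\ell}\log x\,dx\ge k\ell-O(k).$$
Both bounds on $n_0$ follow.
\end{proof}

We turn to the geometry. Call a finite set $P$ in a Euclidean space \emph{linearly shattered} if for every $Y\subseteq P$ there are linear functionals $f_1,\dots,f_k$ with $Y=\{z\in P\colon\max_cf_c(z)>1\}$. Such a set is shattered by the $k$-fold union of half-spaces.

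\begin{lemma}\label{lem:geometry}
Let $I$ and $n_0$ be as in Lemma~\ref{lem:all}. For every positive integer $m\le\ell^4$, there is a linearly shattered set of $mn_0$ points in $\Re^{2m+|I|}$.
\end{lemma}

\begin{proof}
Take a regular polygon inscribed in the unit circle, with twice as many vertices as there are blocks. Assign to the blocks pairwise disjoint edges $u_\beta^1u_\beta^2$. We work in $(\Re^2)^m\times\Re^I$. For each $\nu\in[m]$, each block $W_\beta$, each $i\in\{1,2\}$ and each $x\in W_\beta^i$, define the point
$$z(\nu,\beta,x)=(0,\dots,0,u_\beta^i,0,\dots,0;\ e_x),$$
where $u_\beta^i$ stands in the $\nu$-th plane and $e_x$ is a standard basis vector of $\Re^I$. These $mn_0$ points are distinct. Let $P$ be the set they form.

Fix $Y\subseteq P$ and put $Y_{\nu,\beta}=\{x\in W_\beta\colon z(\nu,\beta,x)\in Y\}$. Draw independent random vectors $w_1,\dots,w_{K_0}$ on $I$. For each $\nu$, apply the rule of Lemma~\ref{lem:all} to the sets $Y_{\nu,\beta}$, using these same vectors for all $\nu$. Say that $(\nu,\beta)$ \emph{fails} if its assigned vectors do not represent $Y_{\nu,\beta}$. The expected number of points belonging to failed pairs is at most
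$$mn_0\ell^{-8}\le2k/\ell^3\le\lfloor k/\ell\rfloor.$$
Fix an outcome with at most $\lfloor k/\ell\rfloor$ such points.

Let $\epsilon>0$ be small. For $c\in[K_0]$ define
$$f_c(z_1,\dots,z_m;y)=\sum_{\nu=1}^m\langle a_{c,\nu},z_\nu\rangle-\epsilon\langle w_c,y\rangle,$$
with $a_{c,\nu}\in\Re^2$ chosen as follows. For a given $\nu$, the vector $w_c$ is assigned to at most one pair $(\nu,\beta)$. If there is no such pair, or if the pair fails, put $a_{c,\nu}=0$. Then $f_c\le0$ at all points $z(\nu,\cdot,\cdot)$.

Otherwise, let $\theta_c^1,\theta_c^2$ be the thresholds of $w_c$ in a fixed representation of $Y_{\nu,\beta}$, and define $a_{c,\nu}$ by
$$\langle a_{c,\nu},u_\beta^i\rangle=1+\epsilon\theta_c^i,\qquad i=1,2.$$
For $\epsilon=0$ the line $\langle a_{c,\nu},u\rangle=1$ supports the polygon along the edge $u_\beta^1u_\beta^2$. So for small $\epsilon$ we have $f_c<1$ at all points $z(\nu,\gamma,\cdot)$ with $\gamma\ne\beta$. For $x\in W_\beta^i$ we have
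$$f_c\big(z(\nu,\beta,x)\big)=1+\epsilon\big(\theta_c^i-w_c(x)\big),$$
which exceeds $1$ exactly when $w_c(x)<\theta_c^i$.

Thus $f_1,\dots,f_{K_0}$ together cut out exactly the points of $Y$ that do not belong to failed pairs. At most $k-K_0$ points of $Y$ remain. All points of $P$ have norm $\sqrt2$, so each remaining point can be cut out alone by one more inequality $f>1$ with $f$ linear. Any unused functionals are set to zero.
\end{proof}

To finish, we add dimensions as in~\cite{KMP16}. If linearly shattered sets are placed in complementary coordinate subspaces, then their union is linearly shattered: for each $c$, add their $c$-th functionals.

Let $d\ge\ell^4$, and write $d$ as a sum of $g=\lceil d/\ell^4\rceil\le2d/\ell^4$ integers $d_1,\dots,d_g$ that are as equal as possible. Apply Lemma~\ref{lem:geometry} in $\Re^{d_j}$ with $m_j=\lfloor(d_j-|I|)/2\rfloor$, which lies between $1$ and $\ell^4$. Since
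$$\sum_jm_j\ge\frac{d-g(\ell^3+1)}2\ge\frac d2\big(1-O(1/\ell)\big),$$
we obtain
$$V(d,k)\ge n_0\sum_jm_j\ge\frac{dk}2\big(\ell+2\log\ell-O(\log b)\big).$$
As $\log b=O(\log\log\log k)$, this proves part (b). \qed

\section{Proof of Theorem~\ref{thm:simplices}.}\label{sec:simplices}

The lower bound comes from duality, as in~\cite{CKM}. Let $P\subset\Re^{d-1}$ be a set of $V(d-1,d)$ points shattered by unions of $d$ half-spaces. To each $p\in P$ assign the hyperplane
$$H_p=\{y\in\Re^d\colon\langle(p,1),y\rangle=1\}.$$
Given $Y\subseteq P$, choose half-spaces $\{x\colon\langle a_j,x\rangle+c_j>0\}$, $j\in[d]$, whose union cuts out $Y$ and whose boundaries avoid $P$. Put $v_j=(a_j,c_j+1)$. No $v_j$ lies on any $H_p$, and $H_p$ separates $v_j$ from the origin exactly when $p$ lies in the $j$-th half-space. A small perturbation preserves this and makes $v_1,\dots,v_d$ linearly independent. The open simplex with vertices $0,v_1,\dots,v_d$ then meets $H_p$ if and only if $p\in Y$. Hence $S(d)\ge V(d-1,d)$. For large $d$ we have $d-1\ge(\log d)^4$, and Theorem~\ref{thm:main}(b) gives the required bound.

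For the upper bound, let $H_1,\dots,H_n$ be shattered, with $n>d$. Their arrangement has at most $(en/d)^d$ open cells. Choose a point $o$ in each cell and write
$$H_i=\{y\colon\langle p_i^o,y-o\rangle=1\}.$$
This gives one list $p_1^o,\dots,p_n^o$ of points in $\Re^d$ for each cell.

Consider any open simplex. By moving its vertices $v_0,\dots,v_d$ slightly inwards, we may assume that they avoid the hyperplanes, without changing which hyperplanes it meets. Let $o$ be the chosen point in the cell of $v_0$. The simplex meets $H_i$ exactly when $\langle p_i^o,v_j-o\rangle>1$ for some $j\in[d]$. So every subset of $[n]$ is a union of $d$ traces of one of the lists. Lemma~\ref{lem:upper} with $k=d$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:three}.}\label{sec:three}

The lifting $p\mapsto(p,|p|^2)$ turns discs into half-spaces of $\Re^3$. In view of Theorem~\ref{thm:C}, it suffices to prove the lower bounds for discs. We exhibit eight points shattered by unions of two discs. Only finitely many discs are involved, so $\lfloor k/2\rfloor$ distant translates of this set can be treated independently. For odd $k$, add three distant non-collinear points, which are shattered by single discs. This gives $4k$ points for even $k$ and $4k-1$ points for odd $k$.

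The configuration is a twisted drawing of the square antiprism, a standard example of a planar graph with independence ratio $1/4$. Let $p_0=(1,0)$ and $p_1=(1,2)$. Let $p_{i+2}$ be $p_i$ rotated counterclockwise by $90^\circ$ about the origin, with indices in $\mathbb Z_8$. We claim that discs cut out the following \emph{basic} sets of indices:
\begin{itemize}
\item every cyclic interval of at most four elements;
\item every \emph{jump} $\{i,i+2\}$;
\item every set $\{i,i+1,i+3\}$ with $i$ odd.
\end{itemize}
The table lists $2\langle c,p_i\rangle-|p_i|^2+1$ for five centres $c$. A larger entry means that $p_i$ is closer to $c$.
$$\begin{array}{c|rrrrrrrr|l}
c&0&1&2&3&4&5&6&7&\text{sets cut out}\\\hline
(1,\frac12)&2&0&1&-7&-2&-8&-1&-1&\{0\},\ \{0,2\},\ \{0,1,2\}\\[2pt]
(2,\frac32)&4&6&3&-9&-4&-14&-3&1&\{1\},\ \{0,1\}\\[2pt]
(-\frac32,4)&-3&9&8&10&3&-17&-8&-18&\{1,3\},\ \{1,2,3\},\ \{1,2,3,4\}\\[2pt]
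(\frac12,3)&1&9&6&0&-1&-17&-6&-8&\{1,2\},\ \{0,1,2,3\}\\[2pt]
(-\frac14,\frac32)&-\frac12&\frac32&3&0&\frac12&-\frac{19}2&-3&-8&\{1,2,4\}
\end{array}$$
Together with the symmetry $i\mapsto i+2$, this proves the claim.

It remains to write every $Y\subseteq\mathbb Z_8$ as a union of two basic sets. This is clear if $Y$ is empty, all of $\mathbb Z_8$, or a cyclic interval. Otherwise split $Y$ into maximal cyclic intervals, called runs. There are two, three or four of them.

\emph{Two runs.} Either both have length at most four, or $Y=\{i,i+1,i+2,i+3\}\cup\{i+4,i+6\}$ for some $i$.

\emph{Three runs.} The lengths add up to at most five, which leaves four cases.
\begin{itemize}
\item Lengths $1,1,1$. Some gap has length one, so $Y$ is a jump and a singleton.
\item Lengths $2,1,1$. The gaps have lengths $1,1,2$. If the two singletons form a jump, we are done. Otherwise $Y=\{i-2,i\}\cup\{i+1,i+3\}$ for some $i$.
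\item Lengths $3,1,1$. All gaps have length one, so $Y$ is an interval and a jump.
\item Lengths $2,2,1$. Then $Y=\{i,i+1,i+3,i+5,i+6\}$ for some $i$. For odd $i$, use $\{i,i+1,i+3\}$ and $\{i+5,i+6\}$. For even $i$, use $\{i+5,i+6,i+8\}$ and $\{i+1,i+3\}$.
\end{itemize}

\emph{Four runs.} Then $Y=\{i,i+2\}\cup\{i+4,i+6\}$ for some $i$.

So the eight points are shattered by unions of two discs. \qed

\end{document}
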